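\documentclass[11pt]{llncs}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Maximum witnesses of many Boolean matrix products with a common factor in amortized time $O(n^{9/4+\eps})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the maximum witness problem (MW) for the Boolean product of an $n\times n$ matrix and an $n\times N$ matrix, where $N$ is a sufficiently large polynomial in $n$. Equivalently, one square matrix is multiplied by polynomially many others. The Boolean product itself then takes almost linear time. For MW, however, the classical algorithm of Czumaj, Kowaluk and Lingas spends about $n^{1/2}$ time per entry, and the quantum algorithm of Kowaluk and Lingas spends about $n^{1/3}$.

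We give a deterministic classical algorithm that spends $O(n^{1/4+\eps})$ time per entry. For every $\eps>0$, it runs in time $O(Nn^{5/4+\eps}+n^c)$, where $c=2^{O(1/\eps)}$. More generally, for every $\theta\in[0,1]$, after $O(Nn^{1+(1-\theta)^2+\eps}+n^c)$ preprocessing time, the witness of any given rank for any given entry can be found in time $O(n^{\theta^2+\eps})$.

The main tool is a data structure for the integer product of an $m\times\ell$ and an $\ell\times N$ zero-one matrix, $\ell\le m$. For every $q\in[0,1]$, it takes $O(N\ell^qm^{1-q+\eps}+m^c)$ time to build and returns any entry in time $O(\ell^qm^\eps)$. Because of the additive terms, our results do not improve the bounds for exact MW on a single square product.
\end{abstract}

\section{Introduction}

Let $C$ be the Boolean product of Boolean matrices $A$ and $B$. An index $k$ with $A[i,k]=B[k,j]=1$ is a \emph{witness} for $C[i,j]$. The \emph{maximum witness problem} (MW) asks for the largest witness of every non-zero entry of $C$. Reversing the order of the indices turns it into the minimum witness problem.

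MW arose in work on lowest common ancestors in directed acyclic graphs \cite{CKL}. It also underlies algorithms for bottleneck paths \cite{SYZ} and heaviest triangles \cite{VWY} in vertex-weighted graphs. Czumaj, Kowaluk and Lingas \cite{CKL} solve it for $n\times n$ matrices by cutting the index range into strips of width $\ell$. They compute one product per strip, and then scan one strip per entry. Even if every product costs only constant time per output value, this takes $n/\ell+\ell$ time per entry, which is at best about $n^{1/2}$. Kowaluk and Lingas \cite{KL} replace the scan by quantum search. The cost becomes $n/\ell+\sqrt\ell$, which is at best about $n^{1/3}$.

With the current bounds on rectangular matrix multiplication \cite{ABZ,Uz}, the two algorithms take $n^{5/2+o(1)}$ and $O(n^{2.354})$ time. Faster matrix multiplication cannot bring their exponents below $5/2$ and $7/3$. The first of these barriers was recently passed by Alman, Nogler and Vassilevska Williams \cite{ANV}, whose algorithm takes $O(n^{2.4998668})$ time.

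In this paper, we consider \emph{lopsided} products, in which $A$ is $n\times n$ and $B$ is $n\times N$ for a large polynomial $N$. Matrix multiplication takes almost linear time for this shape \cite{LR}. The shape therefore separates the cost of locating maximum witnesses from the cost of multiplying matrices, and the two strip algorithms attain their limits of $n^{1/2}$ and $n^{1/3}$ per entry. We show that a classical algorithm can do polynomially better than both.

Our main result (Theorem \ref{theo:main}) solves MW for this shape deterministically in time
\[
O(Nn^{5/4+\eps}+n^c),\qquad c=2^{O(1/\eps)},
\]
for every $\eps>0$. Thus, if one $n\times n$ matrix is multiplied by at least $n^c$ others, the amortized time per product is $O(n^{9/4+\eps})$. The same bound holds if every entry asks for its witness of some prescribed rank, for instance the median one. The constant $c$ is large, and the theorem gives nothing for a single square product.

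We also improve, for the lopsided shape, the trade-off between preprocessing and witness queries studied in \cite{KL}. Write the query time as $n^x$ and the preprocessing time as $Nn^{1+y}$, ignoring factors $n^\eps$. The strip method gives $x+y=1$ classically and $2x+y=1$ with quantum queries. We obtain
\[
\sqrt x+\sqrt y=1
\]
classically (Theorem \ref{theo:trade}). With quantum queries, we obtain $x+y=\frac12$ for $\frac14\le x\le\frac12$ (Theorem \ref{theo:quantum}). Together, these improve the quantum strip method for every $0<x<\frac12$.

All these bounds come from a data structure for entries of the product of an $m\times\ell$ matrix and an $\ell\times N$ matrix, where $\ell\le m$ (Theorem \ref{theo:ds}). There are two obvious solutions. One stores $m$ answers per column and reads one of them. The other stores $\ell$ input values per column and reads them all. When $N$ is a large polynomial in $m$, we interpolate between the two in the exponent: about $\ell^qm^{1-q}$ stored values per column and about $\ell^q$ reads suffice, for every $q\in[0,1]$.

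The first non-trivial data structures of this kind are due to Alman and Vassilevska Williams \cite{AV}, and their method was simplified by Karingula and Lovett \cite{KaL}. There, the inner dimension must be a small power of \emph{both} outer dimensions, whereas MW needs the case $\ell=\sqrt m$. The data structure of \cite{ANV} covers this case already for $N=m$, and saves a factor of about $m^{0.00027}$ in both preprocessing and query time. We need a much larger $N$, and save a factor of almost $m^{1/4}$ in both.

Our construction has two steps. The first follows the idea of \cite{AV,KaL} of writing each answer as shared stored sums plus a short correction. It reads strings through windows, a device also used by Bringmann and Gorbachev \cite{BG}. This step gives the desired trade-off, but requires each row to see the input in a different arrangement. The second step removes that requirement by local decoding of Reed--Muller codes \cite{BF} along disjoint lines, as in batch codes \cite{IKOS}. It was suggested by the separation lemma in the recent proof of $\omega\le9/4$ \cite{OAI}, with local decoding in place of the Fourier transform. The observation that many inputs can be cheaper to process together than separately goes back at least to Uhlig \cite{Uh}.

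\subsection{Organization}
Section 2 collects notation and known facts. Section 3 builds the data structure, and Section 4 derives the algorithms and trade-offs for MW. Section 5 applies them to Boolean convolution and heaviest triangles. Section 6 treats the witnesses of bounded rank introduced in \cite{KL}. Section 7 discusses what remains open.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$. As in \cite{KL}, the witness of \emph{rank} $\rho$ for an entry is its $\rho$-th largest witness. For a matrix $X$, the block diagonal matrix with $K$ copies of $X$ is denoted by $I_K\otimes X$.

Our classical algorithms run on a word RAM with words of logarithmic length. For quantum algorithms, we use the quantum random access model of \cite{KL}. Throughout, $\eps\in(0,1]$ is fixed, and $c$ denotes a constant of size $2^{O(1/\eps)}$ that may change between statements. Constants hidden in the time bounds depend only on $\eps$. The notation $\tilde O$ hides factors polylogarithmic in the input size. Real parameters in exponents of $m$ need only be known up to $O(1/\log m)$, since such an error changes the bounds by constant factors.

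Let $\omega(a,b,e)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^e$ matrix over the rationals. It is symmetric in its three arguments. Let $\omega=\omega(1,1,1)$.

\begin{fact}[\cite{ABZ,Uz}, extending \cite{OAI}]\label{fact:rect}
We have $\omega(1,k,1)=2$ for $k\le\frac12$, and $\omega(1,k,1)\le1+k+\frac1{4k}$ for $k\ge\frac12$.
\end{fact}

Lotti and Romani \cite{LR} proved that $\omega(1,1,b)-b$ tends to $1$ as $b$ grows. Cutting the long dimension into pieces of length $L^b$ gives the following form of their result.

\begin{fact}\label{fact:long}
For every $\delta\in(0,1]$ there is an integer $b$ with the following property. An integer matrix product whose dimensions are $L,L,M$, in any order, and whose entries have magnitude $L^{O(1)}$, can be computed deterministically in time $O(L^{1+\delta}M+L^{b+2})$.
\end{fact}

By Fact \ref{fact:rect}, one may take $b=\lceil1/\delta\rceil$. Our main theorem uses Fact \ref{fact:rect} only in this way, to bound the size of $c$.

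The next fact describes the procedure $MaxWit$ of \cite{KL}, which is based on the minimum search of D\"urr and H{\o}yer \cite{DH}.

\begin{fact}\label{fact:dh}
Given an entry of a Boolean matrix product and an interval of $\ell$ indices, a quantum algorithm finds the largest witness in the interval, or reports that there is none, in time $\tilde O(\sqrt\ell)$. Its error probability can be made any fixed inverse polynomial in the input size.
\end{fact}

\begin{fact}[\cite{AN,Se}]\label{fact:wit}
Some witness for every non-zero entry of a Boolean matrix product can be found, with high probability, at the cost of polylogarithmically many integer products of the same shape. Their entries are polynomially bounded in the inner dimension.
\end{fact}

\section{Counting witnesses in a strip}

The number of witnesses for $C[i,j]$ in a strip is an inner product of two zero-one vectors. In this section, we show how to obtain such an inner product without storing it and without reading the two vectors in full.

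\subsection{Inner products along windows}

Fix positive integers $r,g,t$ and a field $\F$. Let $\Omega$ be the set of all $r\times g$ arrays with entries in $[t]$, so that $|\Omega|=t^{rg}$. A \emph{label} is a tuple $h\in[g]^r$. Its \emph{window} consists of the cells $(a,h_a)$, $a\in[r]$, one in each row. For $z\in\Omega$, let
\[
z_h=(z[1,h_1],\dots,z[r,h_r])\in[t]^r.
\]

For $J\subseteq[r]$ and $\eta\in[g]^J$, call two arrays equivalent if they agree outside the cells $(a,\eta_a)$, $a\in J$. The equivalence classes are the \emph{$\eta$-boxes}. There are $t^{rg-|J|}$ of them. Write $h|J$ for the restriction of $h$ to $J$. If $F$ is an $h$-box for a label $h$, then $z\mapsto z_h$ is a bijection from $F$ to $[t]^r$. Moreover, $F$ is a disjoint union of $t^{r-|J|}$ many $(h|J)$-boxes.

\begin{lemma}\label{lem:window}
Let $s\in\{0,\dots,r\}$, and let a vector $x_h:[t]^r\to\F$ be given for every label $h$. There is a list of $2^rg^st^{rg-s}$ linear forms in the variables $v(z)$, $z\in\Omega$, such that for every label $h$ and every $h$-box $F$, the form
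\[
\sum_{z\in F}x_h(z_h)\,v(z)
\]
is a linear combination of at most $2^rt^{r-s}$ forms from the list.
\end{lemma}
\begin{proof}
For $I\subseteq[r]$ and $\eta\in[g]^I$, define
\[
u_{I,\eta}(z)=\sum_{\substack{f\in[g]^r\\ f_a\ne\eta_a\text{ for all }a\in I}}x_f(z_f).
\]
No window in this sum contains a cell $(a,\eta_a)$ with $a\in I$. Hence $u_{I,\eta}$ is constant on every $(\eta|J)$-box with $J\subseteq I$. Furthermore, for every label $h$,
\begin{equation}\label{eq:ie}
x_h(z_h)=\sum_{I\subseteq[r]}(-1)^{|I|}\,u_{I,h|I}(z).
\end{equation}
Indeed, the coefficient of $x_f(z_f)$ on the right is the sum of $(-1)^{|I|}$ over all subsets $I$ of $\{a:f_a\ne h_a\}$. This sum is $1$ if $f=h$ and $0$ otherwise.

Call $I$ \emph{large} if $|I|\ge s$, and \emph{small} otherwise. For every $I$, fix a set $J_I\subseteq[r]$ of size $s$ such that $J_I\subseteq I$ if $I$ is large, and $J_I\supseteq I$ if $I$ is small. For every $I$, every $\eta\in[g]^{J_I}$ and every $\eta$-box $E$, put on the list the form
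\[
T(I,\eta,E)=
\begin{cases}
\sum_{z\in E}v(z)&\text{if $I$ is large,}\\[3pt]
\sum_{z\in E}u_{I,\eta|I}(z)\,v(z)&\text{if $I$ is small.}
\end{cases}
\]
The list has $2^r\cdot g^s\cdot t^{rg-s}$ members.

Now fix $h$ and $F$. For each $I$, split $F$ into its $t^{r-s}$ many $(h|J_I)$-boxes $E$. By (\ref{eq:ie}),
\[
\sum_{z\in F}x_h(z_h)v(z)=\sum_{I\subseteq[r]}(-1)^{|I|}\sum_{E}\ \sum_{z\in E}u_{I,h|I}(z)\,v(z).
\]
If $I$ is small, the innermost sum equals $T(I,h|J_I,E)$. If $I$ is large, then $u_{I,h|I}$ is constant on $E$, and the innermost sum equals this constant times $T(I,h|J_I,E)$. There are $2^rt^{r-s}$ pairs $(I,E)$.
\qed
\end{proof}

\subsection{One arrangement of the input for all rows}

In Lemma \ref{lem:window}, each $x_h$ is applied to a different partition of $v$ into vectors. We need to apply all rows of a matrix to the \emph{same} vectors. To this end, we give each label its own group of input vectors, and mix the groups by a Reed--Muller code. Every group can then be decoded along many disjoint lines, and we use one line for each row.

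\begin{lemma}\label{lem:factor}
Fix an integer $d\ge4$, and let $m$ be sufficiently large in terms of $d$. Let $\ell\in[m]$ and $q\in[0,1]$, and let $p$ be a prime with $m^{1/d}\le p\le2m^{1/d}$. For every $m\times\ell$ matrix $X$ over $\F_p$, there are an integer $K$ with $m\le K=O(m^{2^d})$ and a factorization
\[
I_K\otimes X=SP
\]
over $\F_p$ such that $P$ has $O(K\ell^qm^{1-q+3/d})$ rows, and every row of $S$ has $O(\ell^qm^{3/d})$ non-zero entries. The hidden constants depend only on $d$, and $S$ and $P$ can be computed in time $m^{O(2^d)}$.
\end{lemma}
\begin{proof}
Set
\[
g=2^d,\quad r=\lceil\log_gm\rceil,\quad t=\lceil\ell^{1/r}\rceil,\quad s=\lceil(1-q)r\rceil.
\]
The number $G=g^r$ of labels satisfies $m\le G<gm$. We have $t\le g$, $t\le2\ell^{1/r}$ and $r-s\le qr$. Consequently,
\begin{equation}\label{eq:par}
2^r\le2m^{1/d},\qquad t^{r-s}\le2^r\ell^q,\qquad g^s\le g^2m^{1-q}.
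\end{equation}
Since $\ell\le t^r$, we may pad all vectors of length $\ell$ with zeros and regard them as functions on $[t]^r$. Let $X_1,\dots,X_m$ be the rows of $X$.

\smallskip\noindent\emph{Arranging the input.}
Let $K=Gt^{rg-r}$, so that $m\le K\le G^g=O(m^{2^d})$. Index $K$ input vectors $y_{h,F}$ by the pairs consisting of a label $h$ and an $h$-box $F$. For every label $h$, define $v_h:\Omega\to\F_p$ by $v_h(z)=y_{h,F}(z_h)$, where $F$ is the $h$-box containing $z$. Then
\begin{equation}\label{eq:ip}
\langle X_i,y_{h,F}\rangle=\sum_{z\in F}X_i(z_h)\,v_h(z).
\end{equation}

\smallskip\noindent\emph{Encoding.}
Let $e=\lceil G^{1/(d+1)}\rceil$. For large $m$,
\[
(d+1)(e-1)\le(d+1)(gm)^{1/(d+1)}\le m^{1/d}-2\le p-2.
\]
Assign to the labels distinct points $\zeta_h$ of the grid $\{0,\dots,e-1\}^{d+1}\subseteq\F_p^{d+1}$. Lagrange interpolation on this grid gives polynomials $\phi_h$ of total degree at most $p-2$ such that $\phi_h(\zeta_h)=1$ and $\phi_h(\zeta_f)=0$ for $f\ne h$. For every $\xi\in\F_p^{d+1}$, let
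\[
v^\xi=\sum_h\phi_h(\xi)\,v_h.
\]

A polynomial of total degree at most $p-2$ sums to zero over every line, because $\sum_{\tau\in\F_p}\tau^k=0$ for $0\le k\le p-2$. For fixed $z$, the map $\xi\mapsto v^\xi(z)$ is such a polynomial, and its value at $\zeta_h$ is $v_h(z)$. Hence, for every line $\Lambda$ through $\zeta_h$,
\begin{equation}\label{eq:line}
v_h=-\sum_{\xi\in\Lambda\setminus\{\zeta_h\}}v^\xi.
\end{equation}

\smallskip\noindent\emph{Assigning rows to lines.}
There are $(p^{d+1}-1)/(p-1)>p^d\ge m$ lines through each point. For every label $h$, choose distinct lines $\Lambda_{h,1},\dots,\Lambda_{h,m}$ through $\zeta_h$. They meet only in $\zeta_h$, so we may define
\[
x_h^\xi=
\begin{cases}
X_i&\text{if }\xi\in\Lambda_{h,i}\setminus\{\zeta_h\},\\
0&\text{if there is no such }i.
\end{cases}
\]
Equations (\ref{eq:ip}) and (\ref{eq:line}) give
\begin{equation}\label{eq:dec}
\langle X_i,y_{h,F}\rangle
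=-\sum_{\xi\in\Lambda_{h,i}\setminus\{\zeta_h\}}\ \sum_{z\in F}x_h^\xi(z_h)\,v^\xi(z).
\end{equation}

\smallskip\noindent\emph{The factorization.}
For each point $\xi$, apply Lemma \ref{lem:window} to the family $(x_h^\xi)_h$, and substitute $v^\xi$ for $v$ in the resulting list. This gives linear forms in the coordinates of the $K$ input vectors. Let the rows of $P$ be these forms, taken over all $\xi$.

By Lemma \ref{lem:window}, every inner sum in (\ref{eq:dec}) is a combination of at most $2^rt^{r-s}$ rows of $P$. So $\langle X_i,y_{h,F}\rangle$ is a combination of at most
\[
(p-1)\,2^rt^{r-s}=O(\ell^qm^{3/d})
\]
rows of $P$, by (\ref{eq:par}). Its coefficients form the corresponding row of $S$, and therefore $SP=I_K\otimes X$.

Since $p^{d+1}/G\le2^{d+1}m^{1/d}$, the number of rows of $P$ is
\[
p^{d+1}\,2^rg^st^{rg-s}
=K\cdot\frac{p^{d+1}}G\cdot2^rg^st^{r-s}
=O(K\ell^qm^{1-q+3/d}),
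\]
again by (\ref{eq:par}). Finally, all index sets above have size $m^{O(2^d)}$, and every entry of $S$ and $P$ is given by an explicit sum over them. Direct evaluation takes $m^{O(2^d)}$ time.
\qed
\end{proof}

It is essential to process many vectors together. For $K=1$, consider the factorizations in which $P$ has at most $m/2$ rows and $S$ has at most $Q=\ell/(4d+4)$ non-zero entries per row. They yield at most $p^{m\ell/2}(mp)^{mQ}\le p^{3m\ell/4}$ different products. Thus almost all of the $p^{m\ell}$ matrices $X$ have no such factorization.

\subsection{The data structure}

The matrix $P$ has polynomial size and does not depend on the input vectors. So Fact \ref{fact:long} applies it to many groups of vectors in time almost linear in the size of the result.

\begin{theorem}\label{theo:ds}
Let $X$ be an $m\times\ell$ and $Y$ an $\ell\times N$ zero-one matrix, where $\ell\le m$, and let $q\in[0,1]$. After deterministic preprocessing in time
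\[
O(N\ell^qm^{1-q+\eps}+m^c),
\]
any entry of the integer product $XY$ can be computed deterministically in time $O(\ell^qm^\eps)$.
\end{theorem}
\begin{proof}
Let $d=\lceil4/\eps\rceil$. We may assume that $m$ is large in terms of $d$, since otherwise $XY$ can be computed in $O(N)$ time. By the prime number theorem, we can then choose $d+1$ distinct primes in $[m^{1/d},2m^{1/d}]$. Their product exceeds $m$, and the entries of $XY$ lie in $\{0,\dots,m\}$. By Chinese remaindering, it suffices to compute an entry modulo each chosen prime $p$.

Compute $K$, $S$ and $P$ from Lemma \ref{lem:factor}, storing each row of $S$ as a list of its non-zero entries. Divide the columns of $Y$ into $\lceil N/K\rceil$ groups of $K$, padding the last group with zero columns. Stack each group into one column of a $K\ell\times\lceil N/K\rceil$ matrix $Y'$. Compute $PY'$ over the integers, and store it modulo $p$.

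Let $L$ be the larger dimension of $P$. Since $\ell\le\ell^qm^{1-q}\le m$, we have
\[
L=O(K\ell^qm^{1-q+3/d})\qquad\text{and}\qquad p\le L\le m^{2^d+2}.
\]
Apply Fact \ref{fact:long} with $\delta=1/(d(2^d+2))$, so that $L^\delta\le m^{1/d}$. The product takes time
\[
O\bigl(Lm^{1/d}\lceil N/K\rceil+L^{b+2}\bigr)=O(N\ell^qm^{1-q+4/d}+m^c).
\]
Here $c=2^{O(d)}$, because we may take $b=\lceil1/\delta\rceil$.

Modulo $p$, each entry of $XY$ is an entry of $(I_K\otimes X)Y'=S(PY')$. It is therefore the inner product of a row of $S$ with a stored column. This takes $O(\ell^qm^{3/d})$ time.
\qed
\end{proof}

\section{The fastest method: combining strips of all widths with counting queries}

Let $A$ be a Boolean $m\times n$ matrix and $B$ a Boolean $n\times N$ matrix, where $m\ge2$ and $n\le m^2$. The strip algorithms of \cite{CKL,KL} use a single strip width. We use all powers of two as widths, and locate a witness by binary search. For each width, we choose the parameter $q$ of Theorem \ref{theo:ds} so that a counting query costs at most about $m^{\theta^2}$.

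\medskip\noindent{\bf Algorithm 1}\par\noindent
{\em Input:} the matrices $A,B$ and a parameter $\theta\in[0,1]$.\par\noindent
{\em Output:} a data structure that counts the witnesses for any entry in any strip.
\begin{enumerate}
\item Add zero columns to $A$ and zero rows to $B$ until the inner dimension is a power of two $n'<2n$.
\item {\bf for} $\ell=1,2,4,\dots,n'$ {\bf do}\\
Divide $[n']$ into intervals of length $\ell$, called \emph{strips}. For each strip $Z$, let $A_Z$ and $B_Z$ consist of the columns of $A$ and the rows of $B$ indexed by $Z$.
\begin{enumerate}
\item If $\ell>m$, compute and store the integer product $A_ZB_Z$.
\item If $\ell\le m$, let $\kappa=\log_m\ell$. Set $q=1$ if $\kappa\le\theta^2$, and $q=\theta^2/\kappa$ otherwise. Preprocess $A_Z,B_Z$ by Theorem \ref{theo:ds} with parameters $q$ and $\eps/2$.
\end{enumerate}
\end{enumerate}

\noindent{\bf procedure} $RankWit(i,j,\rho)$\par\noindent
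{\em Input:} indices $i\in[m]$, $j\in[N]$ and a positive integer $\rho$.\par\noindent
{\em Output:} the witness of rank $\rho$ for $C[i,j]$, or ``No'' if there is none.
\begin{enumerate}
\item Set $Z=[n']$. If $C[i,j]$ has fewer than $\rho$ witnesses in $Z$, return ``No''.
\item {\bf while} $|Z|>1$ {\bf do}
\begin{enumerate}
\item Find the number $w$ of witnesses for $C[i,j]$ in the upper half of $Z$.
\item If $w\ge\rho$, replace $Z$ by its upper half. Otherwise, replace $Z$ by its lower half and $\rho$ by $\rho-w$.
\end{enumerate}
\item Return the only element of $Z$.
\end{enumerate}

\begin{lemma}\label{lem:time}
Algorithm 1 runs in time $O(Nn\,m^{(1-\theta)^2+\eps}+m^c)$. Afterwards, the witnesses for any entry in any strip can be counted in time $O(m^{\theta^2+\eps/2})$.
\end{lemma}
\begin{proof}
There are $O(m^2)$ strips in all, so the terms independent of $N$ add up to $O(m^c)$. We bound the remaining cost for each width $\ell$.

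Suppose that $\ell>m$. Since $\ell<2m^2$, Fact \ref{fact:long} with $L=\ell$ and $\delta=\eps/4$ bounds the cost by $O(N\ell m^{\eps/2})$ per strip. This is $O(Nnm^{\eps/2})$ for all strips of this width. A query takes constant time.

Suppose that $\ell=m^\kappa\le m$. By Theorem \ref{theo:ds}, the $n'/\ell$ strips cost
\begin{equation}\label{eq:level}
O\Bigl(\frac n\ell\,N\ell^qm^{1-q+\eps/2}\Bigr)
=O\bigl(Nn\,m^{(1-\kappa)(1-q)+\eps/2}\bigr).
\end{equation}
If $q=1$, then $(1-\kappa)(1-q)=0$. Otherwise $\kappa q=\theta^2$, so $\kappa+q\ge2\theta$, and
\[
(1-\kappa)(1-q)=1-(\kappa+q)+\theta^2\le(1-\theta)^2.
\]
In both cases $\ell^q=m^{\kappa q}\le m^{\theta^2}$, which gives the query time.

Summing over the $O(\log m)$ widths completes the proof.
\qed
\end{proof}

\begin{theorem}\label{theo:trade}
Let $A$ be a Boolean $m\times n$ matrix and $B$ a Boolean $n\times N$ matrix, where $m\ge2$ and $n\le m^2$. Let $\theta\in[0,1]$. After deterministic preprocessing in time $O(Nn\,m^{(1-\theta)^2+\eps}+m^c)$, the witness of any given rank for any given entry of their product can be found, or its absence reported, deterministically in time $O(m^{\theta^2+\eps})$.
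\end{theorem}
\begin{proof}
Run Algorithm 1, and answer queries by $RankWit$. Step 1 of the procedure decides whether the requested witness exists. The loop maintains the invariant that it is the $\rho$-th largest witness in $Z$, so the answer is correct. The procedure makes $O(\log m)$ counting queries, and the bounds follow from Lemma \ref{lem:time}.
\qed
\end{proof}

\subsection{Choosing $\theta$ to minimize the total time}

Write $n=m^\nu$. Up to $\eps$, the preprocessing time per column of $B$ has exponent $\nu+(1-\theta)^2$ in $m$, and the $m$ queries for that column have total exponent $1+\theta^2$. For $\theta=\nu/2$, both are equal to $1+\nu^2/4$. Hence Theorem \ref{theo:trade} gives our main result.

\begin{theorem}\label{theo:main}
For every $\eps\in(0,1]$ there is $c=2^{O(1/\eps)}$ such that the following holds. Let $m\ge2$ and $n=m^\nu$ with $0\le\nu\le2$. The MW problem for a Boolean $m\times n$ matrix and a Boolean $n\times N$ matrix can be solved deterministically in time
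\[
O(Nm^{1+\nu^2/4+\eps}+m^c).
\]
For $m=n$, the time is $O(Nn^{5/4+\eps}+n^c)$. The same bounds hold if an arbitrary rank is prescribed for each entry.
\end{theorem}

Placing several right factors side by side gives the amortized form.

\begin{corollary}
Given Boolean $n\times n$ matrices $A,B_1,\dots,B_T$ with $T\ge n^c$, the maximum witnesses for all the products $AB_1,\dots,AB_T$ can be computed deterministically in time $O(Tn^{9/4+\eps})$.
\end{corollary}

\subsection{Adding quantum search}

If queries may use quantum search, the narrow strips need no preprocessing.

\begin{theorem}\label{theo:quantum}
Let $A$ and $B$ be as in Theorem \ref{theo:trade}, and let $\frac14\le x\le\frac12$. After deterministic classical preprocessing in time $O(Nn\,m^{1/2-x+\eps}+m^c)$, a quantum algorithm finds the maximum witness for any given entry, with high probability, in time $\tilde O(m^{x+\eps})$.
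\end{theorem}
\begin{proof}
Run Algorithm 1 with $\theta=\sqrt x$, but only for the widths $\ell\ge m^{2x}$. In Step 2(b), we then have $\kappa\ge2x\ge\sqrt x$ and $q=x/\kappa$. The function $\kappa+x/\kappa$ is increasing for $\kappa\ge\sqrt x$. Therefore
\[
(1-\kappa)(1-q)=1+x-\Bigl(\kappa+\frac x\kappa\Bigr)\le1+x-\Bigl(2x+\frac12\Bigr)=\frac12-x.
\]
By (\ref{eq:level}) and the rest of the proof of Lemma \ref{lem:time}, the preprocessing time is as claimed.

For a query, start with $Z=[n']$ and $\rho=1$, and run the loop of $RankWit$ as long as $|Z|\ge2m^{2x}$. It uses only preprocessed strips. If the entry has a witness, the final strip contains the largest one. Apply Fact \ref{fact:dh} to this strip, which takes $\tilde O(m^x)$ time.
\qed
\end{proof}

Taking $x=\nu/2-1/4$ and querying every entry gives the following bound.

\begin{corollary}\label{cor:quantum}
For $1\le\nu\le\frac32$, the MW problem of Theorem \ref{theo:main} can be solved by a quantum algorithm, with high probability, in time $\tilde O(Nm^{3/4+\nu/2+\eps}+m^c)$.
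\end{corollary}

For this shape, the quantum strip method has exponent $\max\{\nu,1+\nu/3\}$ per column, so it takes almost linear time when $\nu\ge\frac32$. Theorem \ref{theo:main} and Corollary \ref{cor:quantum} improve its exponent throughout the remaining range $0<\nu<\frac32$.

\section{Applications of the algorithms for MW}

Lopsided products occur when a short pattern is compared with a long text. Let $(a_0,\dots,a_{m-1})$ and $(b_0,\dots,b_{N-1})$ be Boolean vectors, $m\le N$, and regard coordinates outside these ranges as zero. A witness for coordinate $s$ of their Boolean convolution is an index $k$ with $a_k=b_{s-k}=1$. Applied to pieces of length $m$, the algorithm of Lingas and Persson \cite{LP} finds all maximum witnesses in time $\tilde O(N\sqrt m)$.

\begin{theorem}
The maximum witnesses of the Boolean convolution of vectors of lengths $m\le N$ can be computed deterministically in time $O(Nm^{1/4+\eps}+m^c)$.
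\end{theorem}
\begin{proof}
For $0\le i<m$, $0\le k'\le2m-2$ and $0\le j\le\lceil N/m\rceil$, let
\[
A[i,k']=a_{k'-m+1+i},\qquad B[k',j]=b_{jm+m-1-k'}.
\]
Then $k'$ is a witness for the entry $(i,j)$ of the product if and only if $k=k'-m+1+i$ is a witness for coordinate $jm+i$ of the convolution. Every $k\in\{0,\dots,m-1\}$ arises in this way, and the correspondence preserves order. Pad $A$ to size $2m\times2m$, pad $B$ accordingly, and apply Theorem \ref{theo:main} with $O(N/m)$ columns.
\qed
\end{proof}

Next, consider the problem of finding a heaviest triangle through every edge of a vertex-weighted graph \cite{VWY}.

\begin{theorem}
Suppose that an undirected vertex-weighted graph on $N$ vertices is given by adjacency lists, together with a vertex cover $U$ of size $n$. A heaviest triangle through each edge that lies in a triangle can be found deterministically in total time $O(Nn^{5/4+\eps}+N\log N+n^c)$.
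\end{theorem}
\begin{proof}
Sort the vertices by weight. If an edge has an endpoint outside $U$, then the third vertex of any triangle through it lies in $U$. The heaviest such vertex is a maximum witness for the product of the $U\times U$ submatrix of the adjacency matrix and its submatrix between $U$ and the other vertices. Theorem \ref{theo:main} finds all these witnesses.

For the edges inside $U$, take $b$ from Fact \ref{fact:long} with $\delta=\eps$. Cut the sorted list of all vertices into groups of size $n^{b+1}$. For each group, one product taking $O(n^{b+2+\eps})$ time determines which pairs in $U$ have a common neighbor in the group. For each edge, scan the last such group. The total time for these edges is $O(Nn^{1+\eps}+n^{b+3})$.
\qed
\end{proof}

\section{Approximation algorithms}

Kowaluk and Lingas \cite{KL} also consider reporting a witness of rank at most $\ell$ for every non-zero entry. For square matrices, they achieve this deterministically in time $\tilde O((n/\ell)n^{\omega(1,\log_n\ell,1)})$. A standard sampling argument reduces the task to exact MW with inner dimension $\lceil n/\ell\rceil$. This is useful together with Theorem \ref{theo:main}, where the exponent of the cost per entry is quadratic in $\nu$.

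\medskip\noindent{\bf Algorithm 2}\par\noindent
{\em Input:} a Boolean $n\times n$ matrix $A$, a Boolean $n\times N$ matrix $B$, and $\ell\in[n]$.\par\noindent
{\em Output:} with high probability, a witness of rank at most $\ell$ for every non-zero entry of the product.
\begin{enumerate}
\item Find some witness for every non-zero entry by Fact \ref{fact:wit}.
\item Repeat $\lceil2\ln(nN)\rceil$ times: draw $\lceil n/\ell\rceil$ indices from $[n]$ independently and uniformly, sort them, and solve MW for the corresponding columns of $A$ and rows of $B$.
\item For each entry, return the largest witness found.
\end{enumerate}

\begin{theorem}
Let $n\ge2$ and $\lceil n/\ell\rceil=n^\nu$. Algorithm 2 is correct with high probability and can be implemented in time $\tilde O(Nn^{1+\nu^2/4+\eps}+n^c)$. For $N=n$, it can also be implemented in time $O(n^{\omega+\eps}+n^{5/2+\eps}/\sqrt\ell)$.
\end{theorem}
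\begin{proof}
If an entry has at most $\ell$ witnesses, Step 1 suffices. Otherwise, Step 2 succeeds for this entry unless all draws miss its $\ell$ largest witnesses. That has probability at most
\[
(1-\ell/n)^{2(n/\ell)\ln(nN)}\le(nN)^{-2}.
\]
A union bound over the $nN$ entries proves correctness.

For the first time bound, use Fact \ref{fact:long} for the products in Step 1 and Theorem \ref{theo:main} in Step 2.

For $N=n$, Step 1 takes $O(n^{\omega+\eps})$ time. In Step 2, use the algorithm of \cite{CKL} with strips of width $\lceil n^{\nu/2}\rceil$. By Fact \ref{fact:rect}, each of the $O(n^{\nu/2})$ strip products takes $O(n^{2+\eps/2})$ time. The scans take $O(n^{2+\nu/2})$ time. Since $n^{\nu/2}=O(\sqrt{n/\ell})$, the bound follows.
\qed
\end{proof}

For example, let $\ell=\lceil\sqrt n\rceil$. In the lopsided case, the time per entry is $\tilde O(n^{1/16+\eps})$. For a single square product, the total time is $O(n^{9/4+\eps})$, whereas the deterministic bound of \cite{KL} is $n^{5/2+o(1)}$.

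\section{Final remarks}

For lopsided products, the gap between MW and Boolean matrix multiplication is now at most $n^{1/4+\eps}$, without quantum search. We do not know whether the exponent $1/4$ is optimal. The most expensive strips have width $\sqrt n$, and there Theorem \ref{theo:ds} and quantum search give the same query time.

We have not improved the classical or quantum bounds for exact MW on a single square product. The obstacle is the size of $\Omega$: Lemma \ref{lem:factor} needs $m^{2^{O(1/\eps)}}$ vectors that are all multiplied by the same matrix. If Theorem \ref{theo:ds} held for $N=m$ without the additive term, the proof of Theorem \ref{theo:main} would solve the square problem in time $O(n^{9/4+\eps})$. Only the pairs $(\ell,q)$ with $\ell^q=m^{1/4}$ would be needed.

\end{document}
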